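# On the limits of penalty tuning in data-driven PDE discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning the weight of a monotone complexity term has been suggested as a general way to make an information criterion select the governing partial differential equation (PDE). We determine how far this can go when derivative approximation is the dominant error. For every difference or kernel scheme in space, even a weight chosen with knowledge of the true equation requires a complexity that grows exponentially in the number of terms. For second-order centered differences, a complexity $c$ can always be tuned successfully if and only if $c(k+1)-c(1)>2(c(k)-c(1))$ for all $k$. We also give a Burgers' example in which the uncertainty-penalized Bayesian information criterion (UBIC) fails for every weight, and the physical units decide whether any weight works for the informational complexity criterion (ICOMP).

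**Keywords:** information criterion · data-driven PDE discovery · modified equation · lower bound

## 1 Definitions

Let $u$ be a smooth solution on $\Omega=(\mathbb R/2\pi\mathbb Z)\times[0,T]$ of

$$u_t=P[u]:=P(u,u_x,u_{xx},\dots).\tag{1}$$

Here $P$ is a real polynomial in $v_0,v_1,\dots$ that involves some $v_b$ with $b\ge1$. Its set of monomials is $S^*=\operatorname{supp}P$, and $k=|S^*|$. We call $u$ *generic* if the functions $\phi[u]$, over all monomials $\phi$, are linearly independent. A generic solution determines its equation.

A *scheme* approximates $\partial_x^b$ at resolution $h$ by

$$D_bf(x)=h^{-b}\!\int f(x+h\zeta)\,\mu_b(d\zeta),\qquad M_b(s):=\int e^{s\zeta}\mu_b(d\zeta)=s^b+O(s^{b+1}),\tag{2}$$

where $\mu_0,\mu_1,\dots$ are finite signed measures of compact support. Finite differences, Savitzky–Golay filters and differentiation after kernel smoothing all have this form. We write $Du=(D_0u,D_1u,\dots)$ and $L=\log(1/h)$. Limits are taken as $h\to0$ with $u$ fixed.

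The $N=N(h)$ samples of a function $f$ form a vector $Wf$ of point values or normalized weak-form averages with nonnegative weights. Let $\|\cdot\|_N$ be the root-mean-square norm and $\|\cdot\|$ the normalized $L^2(\Omega)$ norm. We assume $\|Wf\|_N\to\|f\|$ for continuous $f$, as holds on uniform grids under refinement.

A *library* is a finite set of monomials containing $S^*$. The response $y$ is $WD_0u_t$, and the column of $\phi$ is $W\phi(Du)$. Each may carry an arbitrary error of norm $O(h^\eta)$, $\eta\ge1$, representing noise and time differencing. The case of no such errors is written $\eta=\infty$.

Let $\sigma(S)$ be the distance from $y$ to the span of the columns in $S$, and let $\sigma_j=\min_{|S|=j}\sigma(S)$. Up to a constant, a Gaussian information criterion scores the best subset of size $j\ge1$ by

$$\mathrm{IC}(j)=2N\log\sigma_j+a\,c(j),\tag{3}$$

where $a\ge0$ and $c$ is a nondecreasing sequence. We put $d(j)=c(j)-c(1)$. The BIC (Schwarz, 1978) has $c(j)=j$ and $a=\log N$. The SLIC (Chung et al., 2026) has logarithmic $c$ and $a=N$.

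The criterion *identifies* (1) if $k$ is its smallest minimizer and $S^*$ is the only best subset of size $k$. Thanasutives and Fukui (2024) ask how a monotone complexity can achieve this, and suggest optimizing the weight automatically. We give this suggestion its most favorable reading. We call $c$ *tunable* for a scheme if, when $\eta=\infty$, for every equation, generic solution and library, and all small $h$, some $a\ge0$ identifies the equation. The weight may depend on the data and on $P$.

Our tool is the modified equation (Warming and Hyett, 1974). The closest earlier work is that of Thaler et al. (2019), who show numerically that sparse regression with the BIC recovers its terms from solver output. Other known obstructions concern fixed penalties at vanishing noise (Ding and Kay, 2011), the Lasso on correlated libraries (Tod et al., 2021), and noise-induced terms in thresholded weak-form regression (Messenger and Bortz, 2022). We know of no earlier bound on $c$ that holds for all weights in (3).

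## 2 Main proof (Connecting the modified equation and the complexity term)

Our objective is the following result.

**Theorem 1.**

(a) *For every scheme there is an integer $r\ge1$ such that every tunable $c$ satisfies*

$$d(k+r)>0\quad\text{and}\quad d(k+r)\ge(1+1/r)\,d(k)\qquad\text{for all }k\ge1.\tag{4}$$

*In particular, $c$ grows at least exponentially. If (4) fails at $k$, there are a $k$-term equation and a library for which no weight works, for every generic solution and all small $h$. This remains true with errors of any order $\eta>r$, if $1+1/r$ is replaced by $\min(\eta,r+1)/r$.*

(b) *The complexity is tunable for centered differences of every even order if*

$$d(k+1)>2\,d(k)\qquad\text{for all }k\ge1.\tag{5}$$

(c) *For second-order centered differences, $c$ is tunable if and only if (5) holds.*

**Generic solutions.** We first check that genericity is typical; see Boullé et al. (2026) for a result in the same spirit. Given distinct monomials $\phi_1,\dots,\phi_n$, choose points $z_1,\dots,z_n$ with $\det(\phi_i(z_j))\ne0$. Choose a smooth periodic $g$ whose value and derivatives at distinct points $x_j$ are the coordinates of $z_j$.

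The set of $f$ with $\det(\phi_i[f](x_j))\neq0$ is open in $C^\infty$. It is dense, because along $f+s(g-f)$ the determinant is a polynomial in $s$ that is nonzero at $s=1$. There are countably many finite sets of monomials, so Baire's theorem gives a dense $G_\delta$ set of initial data on which all monomials are independent. Every smooth solution with such initial data is generic.

**Residual orders.** By (2), there are formal expansions $s^b=\sum_{n\ge0}\gamma_{b,n}M_{b+n}(s)$ with $\gamma_{b,0}=1$. Taylor's theorem turns them into uniform asymptotic expansions

$$\partial_x^bu\sim\sum_{n\ge0}\gamma_{b,n}h^nD_{b+n}u.$$

Expanding $D_0P[u]$ in $h$ and substituting these gives the modified equation

$$D_0u_t\sim\sum_{n\ge0}h^nP_n(Du),\qquad P_0=P,\tag{6}$$

with polynomials $P_n$. Put $e(S)=\inf\{n:\operatorname{supp}P_n\not\subset S\}$.

For an integer $n\le e(S)$, the terms of (6) below order $n$ are combinations of the columns in $S$, up to $O(h^\eta)$. Modulo the span of those columns, therefore,

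$$y=h^n\,WP_n(Du)+O(h^{n+1}+h^\eta).$$

The Gram matrix of $WP_n(Du)$ and these columns converges to the $L^2$ Gram matrix of $P_n[u]$ and $\{\phi[u]:\phi\in S\}$. For generic $u$ and $n=e(S)$, the limit is nonsingular. Consequently,

$$\begin{aligned}\sigma(S)&=O(h^q)&&\text{for every finite }q\le\min(e(S),\eta),\\ \sigma(S)&=h^{e(S)}\big(\rho(S)+o(1)\big)&&\text{if }e(S)<\eta,\end{aligned}\tag{7}$$

where $\rho(S)>0$ is the $L^2$ distance from $P_{e(S)}[u]$ to $\operatorname{span}\{\phi[u]:\phi\in S\}$.

In particular, $\sigma(S)\asymp1$ unless $S\supset S^*$, while $\sigma(S^*)=O(h)$. Thus $S^*$ is eventually the only best subset of size $k$, and $k$ is the least $j$ with $\sigma_j\le\sqrt h$. The failures below therefore come from the criterion, since the residuals do reveal the equation.

**A constraint on all weights.** Suppose (3) identifies the equation, and $\sigma_j<\sigma_k$ for some $j>k$. Comparing size $k$ with sizes $j$ and $1$ gives

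$$0<2N\log\frac{\sigma_k}{\sigma_j}\le a\big(d(j)-d(k)\big),\qquad a\,d(k)\le2N\log\frac{\sigma_1}{\sigma_k}.$$

Hence $a>0$ and $\sigma_j>0$. Eliminating $a$ gives the usual lower-convex-hull condition,

$$d(j)>d(k),\qquad d(j)\log\frac{\sigma_1}{\sigma_k}\ \ge\ d(k)\log\frac{\sigma_1}{\sigma_j}.\tag{8}$$

**Proof of (a).** We find $r$ such that, for every $k$, some $k$-term equation has

$$P_1=\dots=P_{r-1}=0,\qquad 1\le|\operatorname{supp}P_r\setminus S^*|\le r.\tag{9}$$

Write $s^bM_0(s)=\sum_n\beta_{b,n}M_{b+n}(s)$, and let $r_b=\inf\{n\ge1:\beta_{b,n}\ne0\}$. Note that $r_0=\infty$. Put $\xi_b=(-1)^{\lfloor b/2\rfloor+1}$. For a finite set $I$ of positive integers,

$$P=\sum_{b\in I}\xi_bv_b\quad\text{has}\quad P_n=\sum_{b\in I}\xi_b\beta_{b,n}v_{b+n}.$$

The even terms of this $P$ are dissipative and the odd terms are skew-adjoint. Its flow is therefore a contraction on every Sobolev space, and generic solutions exist. There are three cases.

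*Case 1: some finite value occurs infinitely often among the $r_b$.* Let $r$ be the least such value, so that $r_b\ge r$ for all large $b$. Choose $K$ large with $r_K=r$, and take $I=\{K-k+1,\dots,K\}$. The monomials of $P_r$ outside $S^*$ lie among $v_{K+1},\dots,v_{K+r}$ and include $v_{K+r}$. Thus (9) holds.

*Case 2: no finite value occurs infinitely often, but some $r=r_{b_0}$ is finite.* Then $r_b\to\infty$. Let $I$ consist of $b_0$ and $k-1$ indices $b>b_0+r$ with $r_b>r$. Now $P_r$ is a nonzero multiple of $v_{b_0+r}$, and (9) holds.

*Case 3: every $r_b$ is infinite.* Then $M_b=s^bM_0$, so $D_b=\partial_x^bD_0$ and linear terms contribute nothing to $P_n$ for $n\ge1$. The function $M_0$ is not of the form $e^{\kappa_1s}$ with $\kappa_1$ real, because $M_1=sM_0$ is bounded on the imaginary axis. Hence

$$\log M_0(s)=\kappa_1s+\kappa s^r+O(s^{r+1})$$

for some $r\ge2$ and $\kappa\ne0$. It follows that

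$$M_0(s+s')=M_0(s)M_0(s')\Big(1+\kappa\sum_{i=1}^{r-1}\binom ri s^i(s')^{r-i}+\text{terms of degree}>r\Big).$$

Multiply by $(s+s')/2$ and let $s,s'$ act as $h\partial_x$ on the two factors of $u\cdot u$. This gives

$$D_0(uu_x)=D_0u\,D_1u+\kappa h^r\sum_{i=1}^{r-1}\binom ri D_iu\,D_{r+1-i}u+O(h^{r+1}).\tag{10}$$

For $r=2$ this is the gradient expansion of large-eddy simulation (Clark et al., 1979). Take $P=-v_0v_1+\sum_{j=1}^{k-1}\xi_{2j}v_{2j}$. It has short-time smooth solutions from all smooth data, by characteristics if $k=1$ and by standard semilinear parabolic theory otherwise. By (10), $P_r$ is nonzero and has at most $r-1$ monomials, none in $S^*$. Thus (9) holds again.

In each case, take any library with at least $k+r$ terms that contains $S^*\cup\operatorname{supp}P_r$. With $q=\min(\eta,r+1)>r$, Equation (7) yields

$$\sigma_k\asymp h^r,\qquad\sigma_{k+r}=O(h^q),\qquad\sigma_1\asymp1\ \text{ if }k\ge2.\tag{11}$$

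Suppose some weight works along a sequence $h\to0$. Then (8) gives $d(k+r)>0$. Dividing its second inequality by $L$ and passing to the limit gives $r\,d(k+r)\ge q\,d(k)$. This proves (a).

**Proof of (b).** Let $z=2\sinh(s/2)$. Second-order centered differences have the symbols $Z_b=z^b$ for even $b$ and $Z_b=\cosh(s/2)z^b$ for odd $b$.

As power series in $z^2$, both $s/z=2\operatorname{arsinh}(z/2)/z$ and $1/\cosh(s/2)=(1+z^2/4)^{-1/2}$ have strictly alternating coefficients. So do their products. Hence

$$s^b=\sum_{i\ge0}\alpha_{b,i}Z_{b+2i},\qquad(-1)^i\alpha_{b,i}>0\quad(b\ge1).$$

The centered differences of even order $r$ are the truncations $M_b=\sum_{i<r/2}\alpha_{b,i}Z_{b+2i}$, with $M_0=1$. For them, $\gamma_{b,n}=0$ when $n$ is odd or $0<n<r$.

Now let $P$ be arbitrary, with highest variable $v_K$. For $i\ge r/2$, the coefficient of $Z_{K+2i}$ in $s^K=\sum_l\gamma_{K,2l}M_{K+2l}$ is

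$$0\ne\alpha_{K,i}=\sum_{i-r/2<l\le i}\gamma_{K,2l}\,\alpha_{K+2l,\,i-l}.$$

Each interval $(0,r],(r,2r],\dots$ therefore contains an $n$ with $\gamma_{K,n}\ne0$. Since $D_0$ is the identity, the substitution defining (6) gives, for $n\ge1$,

$$P_n=\gamma_{K,n}\,v_{K+n}\frac{\partial P}{\partial v_K}+(\text{a polynomial in }v_0,\dots,v_{K+n-1}).$$

Each such $n$ supplies a monomial with highest variable $v_{K+n}$. These monomials are distinct and lie outside $S^*$. Thus $e(S^*)=r$, and $e(S)\le(m+1)r$ whenever $|S|=k+m$. By (7),

$$\sigma_k\asymp h^r,\qquad\sigma_{k+m}\gtrsim h^{(m+1)r}.$$

Under (5), the increments $\Delta_j=d(j+1)-d(j)$ satisfy $\Delta_j>d(j)\ge\Delta_{j-1}$ for $j\ge2$. So $d(k+m)-d(k)\ge m\Delta_k$. Set

$$a=\frac{4rNL}{d(k+1)},\qquad\varepsilon=1-\frac{2d(k)}{d(k+1)}>0.$$

For $j<k$ and $m\ge1$ we obtain

$$\frac{\mathrm{IC}(j)-\mathrm{IC}(k)}{2rNL}\ge\varepsilon-o(1),\qquad\frac{\mathrm{IC}(k+m)-\mathrm{IC}(k)}{2rNL}\ge\frac{2m\Delta_k}{d(k+1)}-m-o(1)=m\varepsilon-o(1).$$

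The library is finite, so this proves (b).

**Proof of (c).** Only necessity remains. Take $P=\sum_{j=1}^k\xi_{2j}v_{2j}$ and the library $S^+=S^*\cup\{v_{2k+2}\}$. Here $\gamma_{b,2i}=\alpha_{b,i}\ne0$, so $e(S^*)=2$ and $e(S^+)=4$. For $k=1$, (8) gives $d(2)>0$, as required.

Let $k\ge2$, so that $d(k)>0$. To obtain a strict inequality we need the constants in (7). Consider first the solution with initial data $\sum_{n=1}^{k+1}\cos nx$. Its even spatial derivatives lie in a space of dimension $k+1$. By the Vandermonde determinant, $\partial_x^2u,\dots,\partial_x^{2k+2}u$ form a basis of that space. For this solution, $\rho(S^+)=0<\rho(S^*)$.

Both distances depend continuously on the initial data near this point, because the spanning functions are independent. Some nearby generic solution therefore has $\|u_t\|\,\rho(S^+)<\rho(S^*)^2$. Since $\sigma_1\le\|y\|_N\to\|u_t\|$, Equation (7) gives $\sigma_1\sigma_{k+1}<\sigma_k^2$ for small $h$. That is,

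$$\log\frac{\sigma_1}{\sigma_{k+1}}>2\log\frac{\sigma_1}{\sigma_k}>0.$$

By (8), $d(k+1)>2d(k)$. This completes the proof of Theorem 1. ∎

The obstruction already appears with three terms. For the Fisher–KPP equation $u_t=u_{xx}+u-u^2$ and second-order differences, $P_2=-v_4/12$. If the library contains $u_{xxxx}$ and $\eta\ge4$, then $\sigma_1\asymp1$, $\sigma_3\asymp h^2$ and $\sigma_4=O(h^4)$. So (8) demands $d(4)\ge2d(3)$ and $d(4)>0$. No concave $c$ satisfies this, and hence no reweighting of the BIC or SLIC identifies the equation.

An exponential complexity does not remove the need for tuning.

**Corollary 2.** *Let $\eta=\infty$, and replace $a\,c(j)$ in (3) by any data-independent penalty $\pi_h(j)$. For every scheme there is a finite list of equations, with a common library and sampling, at least one of which is not identified at each small $h$. For second-order centered differences, the heat and Fisher–KPP equations suffice.*

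*Proof.* Take generic solutions of the equations (9) with $k_i=1+ir$ terms, $0\le i\le r+1$, on a common time interval and with a sufficiently large library. By (11), identifying all of them requires

$$\pi_h(k_{i+1})-\pi_h(k_i)\ge2N(L-O(1))\quad(0\le i\le r),\qquad\pi_h(k_{r+1})-\pi_h(1)\le2N(rL+O(1)).$$

The sum of the first $r+1$ inequalities contradicts the last.

For the second claim, use a library containing $v_0,v_0^2,v_2,v_4,v_6$. The heat equation has $\sigma_1\asymp h^2$ and $\sigma_3=O(h^6)$, so it needs $\pi_h(3)-\pi_h(1)\ge2N(4L-O(1))$. The Fisher–KPP equation needs $\pi_h(3)-\pi_h(1)\le2N(2L+O(1))$. ∎

So far the time derivative has been more accurate than the spatial ones. Polynomial complexities fail without this assumption too.

**Theorem 3.** *Use second-order centered differences in $x$. Replace $u_t$ in the response by $(u(x,t+\tau)-u(x,t-\tau))/(2\tau)$, sampled on $\tau\le t\le T-\tau$, where $\tau=\tau(h)\to0$ is arbitrary. There is an absolute $\theta>0$ such that every tunable $c$ satisfies $\liminf_{k\to\infty}k^{-\theta}\log d(k)>0$.*

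*Proof.* We use the sparse-cube theorem of Verdenius, extended to all powers by Coppersmith and Davenport (1991). It provides $C>0$ and $\theta\in(0,1)$ such that, for every $k$, some real polynomial $f$ of degree $k-1$ has $k$ nonzero coefficients while $f^3$ has at most $Ck^{1-\theta}$.

Let $k\ge3$ be odd, and choose the sign of $f$ so that $u_t=f(\partial_x)u$ is parabolic. Take a generic solution. Let $P$ and $Q$ be the linear forms in the $v_b$ with the coefficients of $f$ and $f^3$, so that $u_{ttt}=Q[u]$. With $\delta=\max(h,\tau)$,

$$y=W\Big(P(Du)+h^2P_2(Du)+\tfrac{\tau^2}{6}Q(Du)\Big)+O(\delta^4).$$

The highest variables of $P$, $P_2$ and $Q$ are $v_{k-1}$, $v_{k+1}$ and $v_{3k-3}$. Hence $P_2[u]$ and $Q[u]$ are independent modulo the true terms, and the Gram-matrix argument for (7) gives $\sigma_k\asymp\delta^2$ and $\sigma_1\asymp1$.

Together, $P_2$ and $Q$ have at most $m_k=\lfloor2+Ck^{1-\theta}\rfloor$ monomials outside $S^*$. In a sufficiently large library, therefore, $\sigma_{k+m_k}=O(\delta^4)$. By (8), $d(k+m_k)>0$ and $d(k+m_k)\ge2d(k)$.

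Let $k_0=3$, and let $k_{i+1}$ be the least odd integer at least $k_i+m_{k_i}$. Then $d(k_i)\ge2^{i-1}d(k_1)>0$ for $i\ge1$. Concavity gives $k_{i+1}^\theta\le k_i^\theta+\theta(C+3)$. Since $d$ is nondecreasing, the claim follows. ∎

These results have one cause. All $k$ true terms together buy a bounded number of powers of $h$ in the residual, and a few spurious terms buy at least one more. The logarithm in (3) rewards each power equally. Those few terms must therefore cost a fixed fraction of the whole true equation.

## 3 Necessity of more than a tuned weight for identifying the Burgers' equation

The complexities of the UBIC and ICOMP depend on the data, so Theorem 1 does not cover them. This leaves a question: *Can these two criteria, with the best possible weight, always identify the Burgers' equation on which the tuning proposal was tested?*

Let $u$ be a generic solution of $u_t=-uu_x+\nu u_{xx}$ with $\nu>0$. Let $D_0$ smooth the data with an even, smooth, compactly supported probability kernel, and let $D_b=\partial_x^bD_0$. We take $\eta\ge4$ and use the eight Burgers' candidates of Thanasutives et al. (2024) together with $u_xu_{xx}$. All nine are listed in the table below. We assume $\sigma_j>0$, so that both criteria are defined.

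This setting includes weak-form data with independent Gaussian noise of any fixed variance, provided the measurement grid is fine enough relative to $h$. Indeed, for fixed $h$ the computed entries converge in probability to their noiseless values as that grid is refined. Their errors can thus be kept below $h^4$ with probability tending to one.

By (10) and the evenness of $M_0$, we have $P_1=P_3=0$ and $P_2=-2\kappa v_1v_2$, where $2\kappa>0$ is the variance of the kernel. Equation (7) gives

$$\sigma_1\asymp1,\qquad\sigma_2\asymp h^2,\qquad\sigma_j=O(h^4)\quad(j\ge3),\tag{12}$$

and every best subset of size at least three contains $S^*\cup\{v_1v_2\}$. For the best subset of size $j$, let $\Phi_j$ be its columns, $\hat\xi_j$ its least-squares coefficients, and $G_j=\Phi_j^\top\Phi_j/N$.

With the default prior of Thanasutives et al. (2024), the UBIC is

$$\mathrm{UBIC}(j)=2N\log\sigma_j+(j+\lambda\mathrm U_j)\log N,\qquad\mathrm U_j=\frac{\mathrm{CV}_j}{\min_i\mathrm{CV}_i},\qquad\mathrm{CV}_j=\frac{\sum_i\sqrt{(V_j)_{ii}}}{\|\hat\xi_j\|_1},$$

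where $V_j=\sigma_j^2(\sigma_j^2I+NG_j)^{-1}$.

The ICOMP (Bozdogan and Haughton, 1998) is $2N\log\sigma_j+2a\,\mathcal C(A_j)$. Here $A_j=(\sigma_j^2/N)\operatorname{diag}(G_j^{-1},2\sigma_j^2)$ is the estimated inverse Fisher information, and $2\mathcal C(A)=n\log(\operatorname{tr}A/n)-\log\det A$ for an $n\times n$ matrix. Up to a term independent of $j$,

$$\mathrm{ICOMP}(j)=2(N-a)\log\sigma_j+aB_j,\qquad B_j=(j+1)\log\frac{\operatorname{tr}G_j^{-1}+2\sigma_j^2}{j+1}+\log\det G_j.\tag{13}$$

**Theorem 4.** *In this setting, the following hold for all small $h$.*

(a) *No $\lambda\ge0$ makes the UBIC identify the equation. The true model has uncertainty $\mathrm U_2\gtrsim h^{-2}$.*

(b) *The ICOMP can identify the equation only if $a/N=1+O(1/L)$. In particular, $a=1$ and $a=\log N$ fail.*

(c) *There are units of length and time, independent of $h$, in which no $a\ge0$ makes the ICOMP identify the equation. There are other units in which $a=N$ identifies it from the same data.*

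*Proof.* (a) For $j=2,3$, the vector $\hat\xi_j$ tends to the true coefficients, and $NV_j/\sigma_j^2$ tends to a positive definite matrix. Thus $\mathrm{CV}_j\asymp\sigma_j/\sqrt N$, and $\mathrm U_2\ge\mathrm U_2/\mathrm U_3\gtrsim h^{-2}$. In particular, $\mathrm U_2>\mathrm U_3$. For every $\lambda\ge0$,

$$\mathrm{UBIC}(2)-\mathrm{UBIC}(3)\ge2N(2L-O(1))-\log N>0.$$

(b) Selecting size two requires

$$2(N-a)\log\frac{\sigma_1}{\sigma_2}>a(B_2-B_1),\qquad2(N-a)\log\frac{\sigma_2}{\sigma_3}\le a(B_3-B_2).\tag{14}$$

The $B_j$ are bounded, and both logarithms are at least $2L-O(1)$. The first inequality when $a\ge N$, and the second when $a\le N$, give $|N-a|=O(a/L)$.

(c) For $R\ge1$, consider two changes of units, both of which preserve the form of the Burgers' equation:

$$\text{I}:\ (x,t,u)\mapsto(R^8x,\,R^3t,\,R^5u),\qquad\text{II}:\ (x,t,u)\mapsto(R^{-1}x,\,R^{-2}t,\,Ru).$$

Each column, and the response, is multiplied by a power $R^\ell$. The best subsets do not change.

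| $\ell$ | $u$ | $u^2$ | $u_x$ | $uu_x$ | $u^2u_x$ | $u_{xx}$ | $uu_{xx}$ | $u^2u_{xx}$ | $u_xu_{xx}$ | $y$ |
|---|---|---|---|---|---|---|---|---|---|---|
| I | 5 | 10 | −3 | 2 | 7 | −11 | −6 | −1 | −14 | 2 |
| II | 1 | 2 | 2 | 3 | 4 | 3 | 4 | 5 | 5 | 3 |

The $i$th diagonal entry of $G_j^{-1}$ is multiplied by $R^{-2\ell_i}$, and $\det G_j$ by $R^{2\sum_i\ell_i}$. Once $h$ is small enough depending on $R$, Equations (12) and (13) give $B_j=2w_j\log R+O(1)$. The implied constant does not depend on $R$, and

$$w_1=\max(-\ell,\ \ell+2\ell_y),\qquad w_j=\sum_i\ell_i-(j+1)\min_i\ell_i\quad(j\ge2).$$

Here $\ell$ and $\ell_i$ are the exponents of the columns in the best subset, and $\ell_y$ is that of the response.

In units I, we have $w_1\le14$, whichever single term is best. Also $w_2=24$ and $w_3=33$. Fix $R$ so large that $B_2-B_1\ge19.5\log R$ and $B_3-B_2\le18.5\log R$ for small $h$. Then (14) forces $0<a<N$ and

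$$\frac{\log(\sigma_2/\sigma_3)}{\log(\sigma_1/\sigma_2)}\le\frac{18.5}{19.5}.$$

By (12), the lower limit of the left side is at least $1$. Hence no weight works.

In units II, we have $w_1\ge7$ and $w_2=-3$. For $j\ge3$, the best subset contains $u_xu_{xx}$ and has $\min_i\ell_i\le3$, so $w_j\ge5-2\min_i\ell_i\ge-1$. For large $R$, therefore, $B_2$ is strictly smallest. With $a=N$, Equation (13) reduces to $NB_j$ and selects size two. ∎

Our lower bounds concern data in which differencing or smoothing error dominates, with a library that can represent its leading part. They do not contradict the experiment of Thanasutives and Fukui (2024), which uses a smaller library at a single resolution. They also do not cover weak forms applied to unsmoothed data. The exact growth threshold is determined here only for second-order differences.

Within this regime, optimizing the weight does not repair the BIC, SLIC, UBIC or ICOMP in general. A criterion meant for all such problems needs a different fit term or a different complexity. For second-order differences and complexities that count terms, (5) is exactly what is required.

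## References

Boullé, N., Halikias, D., Otto, S. E., and Townsend, A. (2026). A zero-one law for one-shot system identification. arXiv:2607.15832.

Bozdogan, H., and Haughton, D. M. A. (1998). Informational complexity criteria for regression models. *Computational Statistics & Data Analysis*, 28(1), 51–76.

Chung, M. C., Zacharia, A., and Guan, J. (2026). An information-based model selection criterion for data-driven model discovery. arXiv:2602.21393.

Clark, R. A., Ferziger, J. H., and Reynolds, W. C. (1979). Evaluation of subgrid-scale models using an accurately simulated turbulent flow. *Journal of Fluid Mechanics*, 91(1), 1–16.

Coppersmith, D., and Davenport, J. (1991). Polynomials whose powers are sparse. *Acta Arithmetica*, 58(1), 79–87.

Ding, Q., and Kay, S. (2011). Inconsistency of the MDL: On the performance of model order selection criteria with increasing signal-to-noise ratio. *IEEE Transactions on Signal Processing*, 59(5), 1959–1969.

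Messenger, D. A., and Bortz, D. M. (2022). Asymptotic consistency of the WSINDy algorithm in the limit of continuum data. arXiv:2211.16000.

Schwarz, G. (1978). Estimating the dimension of a model. *The Annals of Statistics*, 6(2), 461–464.

Thaler, S., Paehler, L., and Adams, N. A. (2019). Sparse identification of truncation errors. arXiv:1904.03669.

Thanasutives, P., and Fukui, K. (2024). On uncertainty-penalized Bayesian information criterion. arXiv:2404.16881.

Thanasutives, P., Morita, T., Numao, M., and Fukui, K. (2024). Adaptive uncertainty-penalized model selection for data-driven PDE discovery. *IEEE Access*, 12, 13165–13182. Preprint arXiv:2308.10283.

Tod, G., Both, G.-J., and Kusters, R. (2021). Sparsistent model discovery. arXiv:2106.11936.

Warming, R. F., and Hyett, B. J. (1974). The modified equation approach to the stability and accuracy analysis of finite-difference methods. *Journal of Computational Physics*, 14(2), 159–179.
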